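# Sequential Persuasion Using Two Coins Can Have an Uncomputable Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni, Shen and Tang study a sender who persuades through a sequence of experiments from a restricted set. They characterize the limit of the $n$-step values and, under additional assumptions, bound the speed of convergence. We show that without these assumptions there is no computable bound, even if the sender can only toss coins of unknown bias and publish a noisy report of each toss.

With two independent coins, finitely many states and actions, and rational data, the possible values in $(0,1)$ of the supremum probability of persuasion are exactly the lower semicomputable numbers. In one such instance, convergence is slower than every computable rate. In another, with only the prior as input, no algorithm distinguishes priors at which persuasion is impossible from priors at which finitely many tosses achieve the unconstrained optimum. The existence of an optimal strategy is also undecidable. In contrast, convergence is polynomial if the sender's utility is Hölder continuous in the belief, or if the sender seeks acceptance from a two-action receiver who would never be indifferent after learning the biases.

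## 1 Introduction

In Bayesian persuasion [9], a sender chooses a public experiment about an unknown state, and a receiver acts on the resulting belief. When every experiment is available, one suffices, and the sender's value is the concave closure of its utility.

Ni, Shen and Tang [13] let the sender choose only from a feasible set, but adaptively and as often as it likes. They prove that the $n$-step values $v_n$ increase to an envelope $v_\infty$ that generalizes the concave closure. If every nontrivial experiment lowers expected entropy by a fixed amount, they obtain $v_\infty-v_n=O(1/n)$. For closed feasible sets they also give criteria for reaching the unconstrained optimum, under the same entropy condition, and for the existence of an optimal strategy.

The entropy condition fails as soon as the sender may add noise to an experiment. One might hope that it is unnecessary when the feasible set is simple. We consider a sender who tosses a coin of unknown bias and reports the toss through a noisy channel of its choice, as when a survey publishes randomized responses. We ask three questions about this setting:

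- How fast does $v_n$ approach $v_\infty$?
- Can one decide whether the unconstrained optimum is implementable, or whether an optimal strategy exists?
- Can $v_\infty$ be estimated using parameterized families of upper bounds, as proposed in [13, Section 4.2]?

Our main result is that, along a segment of priors, the probability of persuasion can follow any lower semicomputable function with values in $\{0\}\cup[\epsilon,1-\epsilon]$. Theorem 1 proves this for one coin and a receiver with a compact action set. Theorem 2 proves it for two independent coins and finitely many actions. It follows that convergence can be slower than every computable rate, that both decision problems are undecidable, and that semialgebraic upper bounds can fail to improve on the concave closure even when persuasion is impossible. Theorem 3 gives a polynomial rate for Hölder continuous utilities and for nondegenerate two-action receivers.

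The lower bounds are worst-case statements. The priors are specially placed, and the numbers of states and actions in Theorem 2 are finite but large.

## 2 Related works

The closest work is [13]. Its example of slow convergence uses a feasible set designed to delay the sender, whereas our feasible sets consist of all noisy reports of a coin toss. Ball and Espín-Sánchez [2] study restricted experiments and their garblings. Yang and Yang [15] give envelope characterizations for technologies closed under composition. Dughmi and Xu [5] prove #P-hardness for succinctly described one-shot persuasion, which is a linear program when given explicitly.

Values of general partially observable Markov decision processes cannot be approximated [11]. Reachability values can be approximated for a class that includes processes with an unchanging hidden state [6]. Our state never changes either, but the receiver's choice makes the payoff discontinuous in the belief.

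Our encoding of integers belongs to a line of work on undecidable inequalities by Hatami and Norine [7], Acevedo, Blekherman, Debus and Riener [1], and Debus and Schabert [3]. The last paper, which also reports an independent manuscript of Jin, treats polynomial inequalities in power sums. It stores integers as multiplicities, recovers them by interpolation with a penalty term, and adds labels to fix the scale. The rounding step in our Lemma 2 uses the same scheme, and we do not claim it as new.

Three further problems arise in persuasion. A belief does not determine the power sums, the probability of reaching the belief must be controlled, and a finite-action receiver checks only linear inequalities. Our construction addresses these. The smoothing argument for Theorem 3 adapts Krylov's method for Bellman equations [10].

## 3 Preliminary

### 3.1 Sequential persuasions

Let $\Omega$ be a finite state space with prior $\mu$. The sender's utility $v:\Delta(\Omega)\to(0,\infty)$ is bounded and upper semicontinuous, and $\hat v$ is its concave closure. An experiment at belief $p$ is a finitely supported distribution of posteriors with mean $p$.

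A sequential persuasion chooses each experiment from a feasible set $F$, depending on the history. The sender receives $v$ at the belief where it stops, and nothing if it never stops. Let $v_n$ and $v_\infty$ be the suprema of expected utility with at most $n$ steps and with no bound. By [13, Lemmas 2 and 3],
$$v_0=v,\qquad v_{n+1}(p)=\sup_{e\in F\text{ with mean }p}\mathbb E_e[v_n],\qquad v_n\uparrow v_\infty. \tag{1}$$
A *certificate* is a function $g\ge v$ such that $g(p)\ge\mathbb E_e[g]$ for every $p$ and every $e\in F$ with mean $p$. By [13, Theorem 1], $v_\infty$ is the least certificate.

Let $f\ge v$ be affine with $f(\mu)=\hat v(\mu)$. The set $O=\{p:f(p)=v(p)\}$ is *implementable* if finite sequential persuasions end in $O$ with probability arbitrarily close to 1.

### 3.2 Coin experiments

A *coin* is a function $c:\Omega\to[0,1]$, giving its bias in each state. A *test* tosses a coin afresh and reports "yes" with probability $\alpha$ after heads and $\beta$ after tails. Otherwise it reports "no". The sender chooses the coin and $\alpha,\beta\in[0,1]$.

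Throughout, $F$ consists of all tests of finitely many given coins, applied at all beliefs. Its experiments have at most two outcomes, and it is weakly compact as a continuous image of a compact set. So it satisfies Assumption 1 of [13].

Two coins are *independent* if $\Omega=\Theta_1\times\Theta_2$, the prior is a product, and each bias depends on its own coordinate. All posteriors are then products.

A belief is *reachable* if it arises with positive probability after finitely many tests. A test is *one-sided* if $\beta=0$. A belief is *reached silently with probability $r$* if, for some finite list of one-sided tests, the outcome in which all reports are "no" has probability $r$ and gives that belief.

### 3.3 Actions and utilities

In our constructions, the sender gets 2 if the receiver accepts and 1 otherwise. Thus $v(p)=1+\mathbb I[p\in K]$ for a closed *acceptance set* $K$. As in [13], ties are broken in the sender's favor.

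Every closed $K$ arises from a compact action set. Let the receiver choose from $(\Delta(\Omega)\times\{1\})\cup(K\times\{2\})$, pay it the quadratic score of the first component, and pay the sender the second.

A polytope $K=\{p:\ell_i\cdot p\ge0\text{ for all }i\}$ arises from finitely many actions. Accepting pays the receiver 0, and rejecting action $i$ pays $-\ell_i(\omega)$. A finite-action instance is *rational* if its biases and payoffs, and its prior when one is specified, are rational.

### 3.4 Computability

A subset of $(0,1)^2$ is *effectively open* if it is the union of a computably enumerable family of rational open rectangles. A function $\varphi:(0,1)\to[0,1]$ is *lower semicomputable* if $\{(a,r)\in(0,1)^2:r<\varphi(a)\}$ is effectively open. A real number is lower semicomputable if the rationals below it are computably enumerable.

We write $\mathbb N=\{0,1,\dots\}$ and use three classical facts.

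- The first-order theory of the real field is decidable (Tarski [14]).
- Every computably enumerable subset of $\mathbb N^3$ is a projection of the set of natural zeros of an integer polynomial (the DPRM theorem [12]).
- Chaitin's number $\chi\in(0,1)$ is lower semicomputable. It lies in only finitely many terms of any computable sequence of rational intervals with finite total length [4].

## 4 Utility supremum with one coin

Fix a rational $\epsilon\in(0,1/2)$. A *profile* is a lower semicomputable function $\varphi:(0,1)\to\{0\}\cup[\epsilon,1]$.

**Definition 1.** An instance $(F,v)$ *realizes* $\varphi$ if there are full-support priors $\mu_a$, affine in $a\in(0,1)$ with rational coefficients, such that for every $a$:

1. $v(\mu_a)=1$ and $\hat v(\mu_a)=2-\epsilon$.
2. $v_\infty(\mu_a)=1+\min\{\varphi(a),1-\epsilon\}$.
3. If $\varphi(a)>1-\epsilon$, a finite list of one-sided tests attains $\hat v(\mu_a)$. If $0<\varphi(a)\le1-\epsilon$, no finite or infinite sequential persuasion is optimal.

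The following lemma reduces realization to a question about reachable beliefs.

**Lemma 1.** Let $v=1+\mathbb I_K$ and $\emptyset\ne Z\subseteq\Omega$. The three properties of Definition 1 hold at a full-support prior $\mu_a$ under the following conditions.

- (A) Every $b\in K$ has $(1-\epsilon)b(Z)\ge\mu_a(Z)$. Some $b^\circ\in K$ has $(1-\epsilon)b^\circ\le\mu_a$ coordinatewise.
- (B) Every reachable $b\in K$ has $\varphi(a)\,b(Z)>\mu_a(Z)$.
- (C) For every $r\in(\epsilon/2,1-\epsilon]$ with $r<\varphi(a)$, some $b\in K$ is reached silently with probability $r$.

*Proof.* Suppose a persuasion, feasible or not, stops at beliefs $b_\xi$ with probabilities $\pi_\xi$. Its utility is at most $1+\pi$, where $\pi=\sum_{b_\xi\in K}\pi_\xi$. Since beliefs form a martingale,
$$\sum_\xi\pi_\xi b_\xi(Z)\le\mu_a(Z).$$
Condition (A) therefore gives $\pi\le1-\epsilon$, and it also gives $\mu_a\notin K$. Splitting $\mu_a$ into $b^\circ$ and $(\mu_a-(1-\epsilon)b^\circ)/\epsilon$ attains the bound. This proves property 1.

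For a feasible persuasion, (B) gives $\pi=0$ if $\varphi(a)=0$, and $\pi<\varphi(a)$ otherwise. In the latter case $\min\{\varphi(a),1-\epsilon\}\ge\epsilon$, so (C) gives the matching lower bound. When $\varphi(a)>1-\epsilon$, it allows $r=1-\epsilon$. ∎

### 4.1 Reading integers from a belief

Let $k\ge4$ and $m=2k+2$. The states are $\Theta_1=\{0^+,0^-,1,\dots,m\}$. The bias is 0 in states $0^\pm$ and $i/(m+1)$ in state $i$. The prior is
$$\nu_a=\frac1{m+1}(a,\,1-a,\,1,\dots,1).$$
For a belief $p$, write $p_0=p(0^+)+p(0^-)$ and $p_i=p(i)$, and put
$$R(p)=\frac1{(m+1)p_0}.$$
One-sided tests always report "no" when the bias is 0. So a silently reached belief $p$ is reached with probability $R(p)$.

Suppose $p$ is reachable and $p_0>0$. The likelihood of each report is affine in the bias, nonnegative on $[0,1]$, and positive at 0. Hence there are finitely many real numbers $s_h\le1/(m+1)$, one per report, with
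$$\frac{p_i}{p_0}=\prod_h(1-s_hi)>0\quad(0\le i\le m),\qquad \frac{p(0^+)}{p_0}=a. \tag{2}$$
A "no" from a one-sided test can supply any $s_h\in[0,1/(m+1)]$.

When the $s_h$ are small, their power sums are approximated by finite differences of $-\log p_i$. We use the rational functions
$$M_l(p)=\frac1{(l-1)!}\left(\prod_{i=0}^l p_i^{(-1)^{l-i+1}\binom li}-1\right),\qquad 2\le l\le m.$$
In particular, (2) gives
$$1+M_2=\frac{p_1^2}{p_0p_2}=\prod_h\left(1+\frac{s_h^2}{1-2s_h}\right). \tag{3}$$
So $M_2>0$ unless $p=\nu_a$.

Let $W(u)=\prod_{i=0}^k(u-i)^2$. For $1\le j\le k$, let $P_j$ be the polynomial of degree at most $2k+1$ with $P_j(i)=\mathbb I[i=j]$ and $P_j'(i)=0$ for $i=0,\dots,k$. All these polynomials have rational coefficients and are divisible by $u^2$.

Put $\zeta=2M_2/M_3$. For $P(u)=\sum_{l=2}^m\rho_lu^l$, write $\langle P\rangle=\sum_l\rho_l\zeta^lM_l$. Define
$$x(p)=(\langle P_1\rangle,\dots,\langle P_k\rangle),\qquad \operatorname{err}(p)=\langle W\rangle^2+M_2(1+\zeta^2M_2)^m.$$
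Informally, $x_j$ counts the reports with $s_h\approx j/\zeta$.

**Lemma 2.** There is a constant $C\ge1$, depending only on $k$, such that the following hold for every $a$.

1. Suppose $p$ is reachable from $\nu_a$, $p_0>0$, $M_3(p)\ne0$ and $\operatorname{err}(p)\le C^{-2}$. Then $\|x(p)-z\|_2\le C\sqrt{\operatorname{err}(p)}$ for some $z\in\mathbb N^k$.
2. Suppose $z\in\mathbb N^k$ has $z_2\ge1$ and $z_1=\sum_{j\ge3}z_jj^2(j-2)$, and let $1/(m+1)<r<1$. There is a sequence of beliefs, each reached silently from $\nu_a$ with probability $r$, along which $M_3^2>M_2^4$, $x\to z$ and $\operatorname{err}\to0$.

The proof is in Appendix A. In part 2, a large number of very weak tests sets the probability to $r$ while leaving the counts almost unchanged.

### 4.2 The acceptance set

**Lemma 3.** Let $\mathcal U\subseteq(0,1)^2$ be effectively open and $\bar R\in(0,1)$ rational. For all large $k$ there are rational polynomials $g_1,\dots,g_4$ such that
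$$K_1=\{p\in\Delta(\Theta_1):g_1(p),\dots,g_4(p)\ge0\}$$
has the following properties for every $a$.

1. Every $p\in K_1$ has $p_0>0$ and $R(p)\le\bar R$. Some $p^\circ\in K_1$ has $\bar Rp^\circ\le\nu_a$.
2. If $p\in K_1$ is reachable from $\nu_a$, then $(a,R(p))\in\mathcal U$.
3. If $(a,r)\in\mathcal U$ and $1/(m+1)<r\le\bar R$, some $p\in K_1$ is reached silently with probability $r$. If $r<\bar R$, we can have $g_i(p)>0$ for all $i$.

*Proof.* Consider the triples $(z_2,z_3,z_4)\in\mathbb N^3$ with $z_2\ge1$ for which the square
$$\{(a,r):|z_2a-z_3|\le1,\ |z_2r-z_4|\le1\}$$
lies in one of the rectangles enumerating $\mathcal U$. They form a computably enumerable set. By the DPRM theorem, there is an integer polynomial $D(z_2,\dots,z_k)$ whose natural zeros project onto this set. Unused variables let us increase $k$, so assume $1/(m+1)<\bar R$. Put
$$H(a,r,z)=D(z_2,\dots,z_k)^2+(z_2a-z_3)^2+(z_2r-z_4)^2.$$
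If $H(a,r,z)<1$ for some $z\in\mathbb N^k$, then $D=0$ and $(a,r)\in\mathcal U$. Conversely, let $(a,r)\in\mathcal U$. Take $z_2$ large, round $z_2a$ and $z_2r$ to the nearest integers, and extend the triple to a zero of $D$. This gives $H(a,r,z)\le1/2$.

Let $d=\deg H$. Choose $C'\ge1$ so that
$$|H(a,r,x)-H(a,r,x')|\le C'(1+\|x\|_2^2)^{d/2}\|x-x'\|_2$$
whenever $a,r\in[0,1]$ and $\|x-x'\|_2\le1$. Choose an integer $\Lambda>(3CC')^2$.

The denominators of $x$, $\operatorname{err}$, $R$ and $p(0^+)/p_0$ divide powers of
$$\Pi=p_0p_1\cdots p_m\,(p_0p_2^3-p_1^3p_3).$$
So for a large integer $J$ the following are polynomials, and the last two are divisible by $\Pi$:
$$\begin{aligned}
g_1&=(m+1)\bar Rp_0-1,\\
g_2&=(p_0p_1p_2p_3)^6\,(M_3^2-M_2^4),\\
g_3&=\Pi^{2J}\left(\tfrac23-H(p(0^+)/p_0,\,R,\,x)\right),\\
g_4&=\Pi^{2J}\left(1-\Lambda\,(1+\|x\|_2^2)^d\operatorname{err}\right).
\end{aligned}$$

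*Part 1.* The first claim is $g_1\ge0$. For the second, choose $\lambda\in(0,1)$ with $\sum_{i=0}^m\lambda^i=(m+1)\bar R$. Let $p_i^\circ=\lambda^i/((m+1)\bar R)$, and divide $p_0^\circ$ in the ratio $a:(1-a)$. Then $\bar Rp^\circ\le\nu_a$. Also $M_2=M_3=\Pi=0$ at $p^\circ$, so all four polynomials vanish there.

*Part 2.* Since $R(p)\le\bar R<1$, we have $p\ne\nu_a$. By (2) and (3), all $p_i$ are positive and $M_2>0$. Now $g_2\ge0$ forces $M_3\ne0$, so $\Pi\ne0$. Thus the bracketed factors of $g_3$ and $g_4$ are nonnegative.

In particular $\operatorname{err}\le1/\Lambda\le C^{-2}$. Lemma 2 gives $z\in\mathbb N^k$ with $\|x-z\|_2\le C\sqrt{\operatorname{err}}\le1$. Therefore
$$H(a,R(p),z)\le\tfrac23+CC'\Lambda^{-1/2}<1,$$
and $(a,R(p))\in\mathcal U$.

*Part 3.* Choose $z$ with $z_2\ge1$ and $H(a,r,z)\le1/2$. Since $H$ does not involve $z_1$, we may set $z_1$ as Lemma 2 requires. Along the resulting sequence, $g_2,g_3,g_4$ are eventually positive, and $g_1=\bar R/r-1$. ∎

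**Theorem 1.** Every profile is realized by an instance with one coin and an acceptance set defined by four rational polynomial inequalities.

*Proof.* Apply Lemma 3 with $\mathcal U=\{(a,r)\in(0,1)^2:r<\varphi(a)\}$, $\bar R=1-\epsilon$ and $m+1\ge2/\epsilon$. Take $\mu_a=\nu_a$ and $Z=\{0^+,0^-\}$, so that $R(p)=\mu_a(Z)/p(Z)$. The three parts of Lemma 3 give (A), (B) and (C). ∎

By the nine unknowns theorem [8] and a polynomial coding of triples, $k=13$ suffices for $D$. For $\epsilon=1/10$, Theorem 1 therefore needs only 30 states, whatever the profile.

## 5 Receivers with finitely many actions

We now replace the polynomial inequalities by linear ones. The sender uses a second coin to record the monomials of its first posterior $p$ in the coordinates of a second posterior $q$. Checking the record is bilinear in $(p,q)$, and hence linear in the joint belief $p\otimes q$.

**Lemma 4.** Let $K_1$ be as in Lemma 3, and let $\kappa\in(1/2,1)$ be rational. For some $N$, take a second coin with states $\Theta_2=\{0,\dots,N\}$, bias $j/N$ in state $j$, and uniform prior. There is a rational polytope $K_2\subseteq\Delta(\Theta_1\times\Theta_2)$ such that:

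1. If $p\otimes q\in K_2$, then $p\in K_1$ and $1/((N+1)\kappa)\le q(0)<1$.
2. For every $p\in K_1$, some $q$ with $p\otimes q\in K_2$ is reached silently with probability $\kappa$.
3. If all $g_i(p)>0$, then $q$ can instead be reached silently with probability less than but arbitrarily close to $\kappa$, with all defining inequalities of $K_2$ strict at $p\otimes q$.

The proof is in Appendix B.

**Theorem 2.** Every profile is realized by a rational instance with two independent coins and finitely many receiver actions. The values $v_\infty(\mu_a)$ do not depend on the tie-breaking rule.

*Proof.* Fix a rational $\kappa\in(1-\epsilon,1)$. Apply Lemma 3 with
$$\mathcal U=\{(a,r)\in(0,1)^2:\kappa r<\varphi(a)\},\qquad \bar R=\frac{1-\epsilon}{\kappa},\qquad m+1\ge\frac2\epsilon,$$
and then apply Lemma 4. Let $\mu_a$ be the product of $\nu_a$ and the uniform prior. Let $Z$ be the event that both biases are 0, so $\mu_a(Z)=1/((m+1)(N+1))$ for every $a$. Define
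$$K=\{b\in K_2:(1-\epsilon)b(Z)\ge\mu_a(Z)\}.$$
Every product belief $b=p\otimes q\in K_2$ satisfies
$$\frac{\mu_a(Z)}{b(Z)}\le\kappa R(p)\le1-\epsilon, \tag{4}$$
and so belongs to $K$.

For (A), take $b^\circ=p^\circ\otimes q$, with $q$ from part 2 of Lemma 4. Since $q$ is reached with probability $\kappa$, the vector $\kappa q$ is at most the uniform prior. Hence $(1-\epsilon)b^\circ=\bar Rp^\circ\otimes\kappa q\le\mu_a$.

For (B), a reachable $b\in K$ is a product $p\otimes q$ with $p\in K_1$ reachable from $\nu_a$. Lemma 3 gives $\kappa R(p)<\varphi(a)$, and (4) applies.

For (C), reach some $p\in K_1$ silently with probability $r/\kappa$, and then reach the corresponding $q$ with probability $\kappa$. Lemma 1 now shows that $\varphi$ is realized.

Finally, if $r<1-\epsilon$ in (C), part 3 of Lemmas 3 and 4 makes acceptance strictly optimal with probability arbitrarily close to $r$. The receiver never accepts outside $K$. So every tie-breaking rule gives the same supremum. ∎

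### 5.1 Values and convergence rates

**Corollary 1.** In every rational finite-action coin instance, $v_\infty(\mu)$ is lower semicomputable. Conversely, every lower semicomputable number in $(1,2)$ is the value of such an instance with two independent coins and sender payoffs in $\{1,2\}$.

*Proof.* For fixed $n$ and rational $t$, the statement $v_n(\mu)>t$ is first-order over the reals. By Tarski's theorem, $v_n(\mu)$ is computable uniformly in $n$, and (1) gives the first claim. For the second, apply Theorem 2 to a constant profile, with $\epsilon$ small and $a=1/2$. ∎

**Corollary 2.** There is a rational finite-action instance with two independent coins such that, for every computable nonincreasing sequence of positive rationals $\delta_n\to0$,
$$v_\infty(\mu)-v_n(\mu)>\delta_n\quad\text{for all sufficiently large }n.$$

*Proof.* Take $v_\infty(\mu)=1+\chi$. Let $n_j$ be the least $n$ with $\delta_n\le2^{-j}$, and compute a rational $r_j$ within $2^{-j}$ of $v_{n_{j+1}}(\mu)-1$. If the inequality fails at some $n\in[n_j,n_{j+1})$, monotonicity gives $|\chi-r_j|\le2^{1-j}$. By the property of $\chi$ in Section 3.4, this happens for only finitely many $j$. ∎

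### 5.2 Implementation and existence

**Corollary 3.** There is a fixed rational finite-action instance with two independent coins, and a computable sequence of rational priors $(\mu^j)_{j\ge1}$, such that:

- if the $j$-th Turing machine halts, finitely many tests attain $\hat v(\mu^j)=2-\epsilon$;
- otherwise, $v_\infty(\mu^j)=v(\mu^j)=1$.

Hence, given the prior, no algorithm approximates $v_\infty$ with error below $(1-\epsilon)/2$ or decides whether $O$ is implementable. In another fixed instance of this kind, the existence of an optimal sequential persuasion is undecidable.

*Proof.* Let $\varphi=1$ on each interval $(1/(j+1),1/j)$ for which machine $j$ halts, and let $\varphi=0$ elsewhere. Apply Theorem 2, and let $\mu^j$ be the prior at the midpoint of the $j$-th interval.

A finite persuasion that attains $\hat v(\mu^j)$ ends in $O$ surely. Conversely, implementability implies $v_\infty(\mu^j)=\hat v(\mu^j)$, because $f-v$ is bounded and vanishes on $O$. So $O$ is implementable exactly when machine $j$ halts.

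For the last claim, replace the value 0 of $\varphi$ by $1/2$ and use property 3 of Definition 1. ∎

The error bound is optimal as $\epsilon\to0$, since the constant estimate $3/2$ has error at most $1/2$.

### 5.3 Parameterized estimation

Section 4.2 of [13] gives an example where no single finite-parameter family of certificates yields the exact value. For coins, all semialgebraic families together can fail to give any improvement on $\hat v$.

**Corollary 4.** In the first instance of Corollary 3, some rational prior $\mu$ has $v_\infty(\mu)=1$, while every semialgebraic certificate $g$ has $g(\mu)\ge\hat v(\mu)=2-\epsilon$.

*Proof.* Fix $j$ and a semialgebraic formula with real parameters. Consider the statement that, for some parameter values, the formula defines the graph of a certificate $g$ with $g(\mu^j)<2-\epsilon$. This statement is first-order, and hence decidable.

Enumerating formulas shows that the indices $j$ with such a certificate are computably enumerable. They are all indices of non-halting machines, because $g\ge v_\infty$. The non-halting indices are not computably enumerable, so one of them has no such certificate. ∎

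## 6 When convergence is polynomial

Our constructions use a discontinuous utility and many receiver actions. This section shows that both features matter.

**Lemma 5.** For any finite set of coins, if $v$ is Hölder continuous with exponent $\gamma\in(0,1]$, then $\sup_p\,(v_\infty(p)-v_n(p))=O(n^{-\gamma/52})$.

The proof is in Appendix C. We have not optimized the exponent.

Call a two-action receiver *nondegenerate* at $\mu$ if it strictly prefers one action conditional on each bias vector of positive probability. The instances of Theorem 2 have the analogous property: by part 1 of Lemma 4, a receiver who learns the biases strictly prefers to reject.

**Theorem 3.** Fix a finite set of coins and a prior $\mu$. Suppose that $v$ is Hölder continuous, or that the receiver has two actions, is nondegenerate at $\mu$, and gives the sender 2 by accepting and 1 by rejecting. Then $v_\infty(\mu)-v_n(\mu)=O(n^{-\theta})$ for some $\theta>0$.

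*Proof.* The first case is Lemma 5. In the second, tests do not change the distribution of the state conditional on the bias vector. We may therefore take the states to be the bias vectors of positive probability. Then $v(p)=1+\mathbb I[w\cdot p\ge0]$, with every $w_\omega\ne0$.

List each coin $|\Omega|$ times to obtain $c_1,\dots,c_J$, and write
$$\phi_p(t)=\sum_\omega w_\omega p(\omega)\prod_{h=1}^J(1+t_hc_h(\omega))=\sum_{A\subseteq\{1,\dots,J\}}m_A(p)\prod_{h\in A}t_h.$$
By polynomial interpolation, the products $\prod_{h\in A}c_h$ span all functions on $\Omega$. Since $\sum_\omega|w_\omega|p(\omega)\ge\min_\omega|w_\omega|$, there is $\kappa>0$ with $\max_A|m_A(p)|\ge\kappa$ for all $p$. Put
$$\tau(p)=\big(\max\{0,-w\cdot p\}/\kappa\big)^{1/J}.$$

Suppose $0<\tau<1/(2J)$. Then $m_\emptyset=-\kappa\tau^J$, so some nonempty $A$ has $|m_A|\ge\kappa$. Average $\phi_p$ over those $t\in\{\pm\tau\}^J$ with $m_A\prod_{h\in A}t_h>0$. The average is $m_\emptyset+|m_A|\tau^{|A|}\ge0$, so one such $t$ has $\phi_p(t)\ge0$.

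Each $(1+t_hc_h)/(1+\tau)$ is the likelihood of a report of a test, and is at least $1-2\tau$. All $J$ reports occur with probability at least $1-2J\tau$, and the receiver then accepts. Thus
$$v\le\tilde v\le v_J,\qquad\text{where }\tilde v=1+\max\{0,1-2J\tau\}.$$
The function $\tilde v$ is Hölder continuous with exponent $1/J$. By (1) and Lemma 5,
$$v_{n+J}\ge\tilde v_n\ge\tilde v_\infty-O(n^{-1/(52J)})\ge v_\infty-O(n^{-1/(52J)}).\qquad∎$$

We leave open the least number of actions that allows an uncomputable value, and whether one coin suffices when the receiver has finitely many actions.

## A Proof of Lemma 2

Let $p$ satisfy (2), and put $S_l=\sum_hs_h^l$. We first show that if $M_2\le1/(8m^2)$, then
$$M_l=S_l+O\big(M_2^{(l+1)/2}\big),\qquad 2\le l\le m. \tag{5}$$
Here and in part 1, implied constants depend only on $k$, and not on the number of reports.

By (3), $M_2\ge\sum_hs_h^2/(1-2s_h)$. A term with $s_h\le-1/2$ would be at least $1/8$, so every $|s_h|<1/2$. It follows that $S_2\le2M_2$. With $\tau=\sqrt{2M_2}\le1/(2m)$, we get $|s_h|\le\tau$ and $|S_j|\le\tau^j$ for $j\ge2$.

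For $u\in[0,m]$, let
$$f(u)=-\sum_h\log(1-s_hu)=\sum_{j\ge1}\frac{S_ju^j}{j}.$$
The $l$-th forward difference of $u^j$ at 0 vanishes for $j<l$, equals $l!$ for $j=l$, and has absolute value at most $2^lm^j$ for all $j$. Since $m\tau\le1/2$,
$$\sum_{i=0}^l(-1)^{l-i}\binom lif(i)=(l-1)!\,S_l+O(\tau^{l+1}).$$
The exponential of the left side is $1+(l-1)!\,M_l$. The right side is $O(\tau^l)$, so $e^y-1=y+O(y^2)$ gives (5).

*Part 1.* Since $M_2\le\operatorname{err}$, estimate (5) applies when $C$ is large. Put $u_h=\zeta s_h$. For $2\le l\le m$,
$$\Big|\zeta^lM_l-\sum_hu_h^l\Big|=O\big(\sqrt{M_2}\,(\zeta^2M_2)^{l/2}\big)=O(\sqrt{\operatorname{err}}).$$
Together with $|\langle W\rangle|\le\sqrt{\operatorname{err}}$, this gives
$$x_j=\sum_hP_j(u_h)+O(\sqrt{\operatorname{err}}),\qquad\sum_hW(u_h)=O(\sqrt{\operatorname{err}}).$$

We also have $\operatorname{dist}(P_j(u),\{0,1\})=O(W(u))$ on all of $\mathbb R$. Near a node $i\in\{0,\dots,k\}$, this holds because $P_j-P_j(i)$ vanishes to order at least two and $W$ to order exactly two. At infinity it holds because $\deg P_j<\deg W$. Elsewhere it holds by compactness. Summing over $h$ shows that each $x_j$ is within $O(\sqrt{\operatorname{err}})$ of a natural number.

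*Part 2.* Choose $\lambda_0$ with $\frac1{m+1}\sum_{i=0}^me^{-\lambda_0i}<r$. For a large integer $t$ and $\lambda\in[0,\lambda_0]$, use the following one-sided tests:

- $z_j$ tests with $s=j/t$, for each $j=1,\dots,k$;
- $t^3$ tests with $s=\lambda/t^3$.

The probability that all reports are "no" is continuous in $\lambda$. As $t\to\infty$, it tends to $\frac1{m+1}\sum_ie^{-\lambda i}$, which is 1 at $\lambda=0$. So for large $t$ we can choose $\lambda=\lambda_t$ to make the probability exactly $r$.

The second group of tests contributes $O(t^{3-3l})=O(t^{-l-1})$ to $S_l$ for $2\le l\le m$. By (3), $M_2=O(t^{-2})$. Hence (5) gives
$$t^lM_l\to\sum_jz_jj^l.$$
The choice of $z_1$ ensures that $\sum_jz_jj^3=2\sum_jz_jj^2>0$. Therefore $\zeta/t\to1$, and $M_3^2>M_2^4$ for large $t$.

It follows that $\langle P\rangle\to\sum_jz_jP(j)$ for each $P$. So $x\to z$ and $\langle W\rangle\to0$. Since $M_2\to0$ and $\zeta^2M_2$ is bounded, $\operatorname{err}\to0$. ∎

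## B Proof of Lemma 4

Let $d\ge1$ bound the degrees of the $g_i$ in the coordinates $p(\theta)$, $\theta\in\Theta_1$. For a word $\sigma$ over $\Theta_1$, let $p^\sigma$ be the product of the corresponding coordinates. Write $g_i=\sum_{|\sigma|\le d}g_{i,\sigma}p^\sigma$. Let $N-2$ be the number of nonempty words of length at most $d$, and identify these words with the states $1,\dots,N-2$ of the second coin.

Let $\mathcal Q$ be the set of beliefs
$$q(j)\propto\prod_{h=1}^N(1-\alpha_hj/N)$$
with distinct $\alpha_1,\dots,\alpha_N\in(0,1)$. Each is reached silently with probability $1/((N+1)q(0))$.

The set $\mathcal Q$ is open in the hyperplane $\sum_jq(j)=1$. Indeed, the polynomial of degree at most $N$ with value $q(j)/q(0)$ at each $j/N$ depends continuously on $q$. Having $N$ simple real roots in $(1,\infty)$ is an open condition on this polynomial.

Take $\alpha_h=\lambda h/N$. The probability that all reports are "no" equals 1 at $\lambda=0$. At $\lambda=1$ it is at most $1/2$, because the last test reveals its toss. So it equals $\kappa$ for some $\lambda\in(0,1)$. By openness, there is a rational $q^*\in\mathcal Q$ with $q^*(0)=1/((N+1)\kappa)$. Choose a rational $\rho>0$ such that $\mathcal Q$ contains every point of the hyperplane within $N\rho$ of $q^*$ in the maximum norm.

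Define affine functions of $q$ by
$$y_\emptyset=1,\qquad y_\sigma=\frac{q(\sigma)-q^*(\sigma)}\rho\quad(\sigma\ne\emptyset),\qquad y_*=\frac{q(N-1)-q^*(N-1)}\rho.$$
Impose the inequalities
$$\begin{aligned}
-y_*\le y_{\sigma\theta}-p(\theta)y_\sigma&\le y_* &&(|\sigma|<d,\ \theta\in\Theta_1),\\
\sum_\sigma g_{i,\sigma}y_\sigma&\ge d\,y_*\sum_\sigma|g_{i,\sigma}| &&(1\le i\le4),\\
q(0)&\ge q^*(0).
\end{aligned}$$
Each is affine in $p$ and in $q$ separately. It can therefore be written as $\sum_{\theta,j}\ell(\theta,j)p(\theta)q(j)\ge0$ with rational $\ell$. Let $K_2$ be defined by the corresponding inequalities $\ell\cdot b\ge0$.

*Part 1.* The first line gives $y_*\ge0$. Since $0\le p(\theta)\le1$, induction on $|\sigma|$ gives $|y_\sigma-p^\sigma|\le|\sigma|y_*$. The second line then gives $g_i(p)\ge0$. The third line is the lower bound on $q(0)$. Finally, $q(0)<1$ because $q(N-1)\ge q^*(N-1)>0$.

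*Part 2.* Choose $q$ with $y_\sigma=p^\sigma$, $y_*=0$ and $q(0)=q^*(0)$, using $q(N)$ to make the coordinates sum to 1. Then $q\in\mathcal Q$, and all the inequalities hold.

*Part 3.* Make the same choice, but with $y_*$ and $q(0)-q^*(0)$ positive and sufficiently small. ∎

## C Proof of Lemma 5

Below, $C$ denotes constants that depend only on the coins and on $v$. Write $|x|$ for the $\ell_1$ norm and $\circ$ for the coordinatewise product. Extend functions on $\Delta(\Omega)$ to $\mathbb R^\Omega_{\ge0}$ by $f(x)=|x|f(x/|x|)$ and $f(0)=0$. If $L$ and $L'=1-L$ denote the likelihood vectors of a test, then (1) becomes
$$v_{j+1}(x)=\sup_{\text{tests}}\big[v_j(x\circ L)+v_j(x\circ L')\big].$$
The extension of $v$ satisfies
$$|v(x)-v(y)|\le C(|x|+|y|)^{1-\gamma}|x-y|^\gamma. \tag{6}$$
By Hölder's inequality, the recursion preserves (6) with the same constant. So (6) holds for every $v_j$ and for $v_\infty$.

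*Step 1: a smooth approximate certificate.* Let $u=\frac1n\sum_{j<n}v_j$. Then $v\le u\le v_n$, and $u$ satisfies (6). Averaging the recursion gives, for every test,
$$u(x\circ L)+u(x\circ L')\le u(x)+C|x|/n. \tag{7}$$
Put $\eta=n^{-1/13}$, and assume $\eta\le1/2$. Fix a smooth probability density $\varrho$ supported in $[-1,1]^\Omega$, and define
$$g(x)=\int u(x\circ e^{\eta\xi})\,\varrho(\xi)\,d\xi.$$
Coordinatewise products commute, so $g$ also satisfies (7). By (6), $|g-u|\le C\eta^\gamma$ on $\Delta(\Omega)$. For each belief $p$, differentiating the kernel shows that $t\mapsto g(p\circ e^t)$ has derivatives of order at most three bounded by $C\eta^{-3}$ on $\|t\|_\infty\le1$.

*Step 2: the gain from one test.* Fix a belief $p$ and a coin $c$. Let $\bar c=\mathbb E_p[c]$ and $d=p\circ(c-\bar c)$, and suppose $d\ne0$. A report of probability $\pi>0$ has likelihood $\pi(1+s(c-\bar c))$ for some $s$, and gives the belief $p+sd$. Informative tests correspond exactly to mean-zero two-point distributions of $s$ on
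$$I=[-1/(1-\bar c),\,1/\bar c]\supseteq[-1,1].$$

Let $\psi(s)$ be $g(p+sd)$ minus its tangent line at $s=0$. By Step 1, $|\psi''|,|\psi'''|\le C\eta^{-3}$ on $[-1/2,1/2]$. Also $\mathbb E[\psi(s)]\le C\eta^{13}$ for every test.

For $s\in I$ with $|s|\ge\eta^4$, use the test supported on $s$ and $s'=-\eta^8\operatorname{sgn}s$. It gives
$$\eta^8\psi(s)+|s|\psi(s')\le C\eta^{13}|s|.$$
Since $|\psi(s')|\le C\eta^{13}$, we obtain $\psi(s)\le C\eta^5|s|\le C\eta s^2$.

For $0<|s|<\eta^4$, both $\psi(s)/s^2$ and $\psi(\eta^4)/\eta^8$ are within $C\eta$ of $\psi''(0)/2$. So $\psi(s)\le C_1\eta s^2$ on all of $I$, for a constant $C_1$. Every test therefore satisfies
$$\mathbb E[g(p+sd)]\le g(p)+C_1\eta\,\mathbb E[s^2].$$

The same test raises the expectation of $\|p\|_2^2$ by $\|d\|_2^2\,\mathbb E[s^2]$. Hence
$$\Phi(p)=g(p)-C_1\eta^{1/2}\|p\|_2^2$$
does not increase in expectation under any test with $d=0$ or $\|d\|_2\ge\eta^{1/4}$. Moreover, $|\Phi-u|\le C\eta^{\gamma/4}$ on $\Delta(\Omega)$.

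*Step 3: induction on the support.* Let $\Gamma_j\ge0$ be the supremum of $v_\infty-u$ over beliefs with support of size at most $j$. Then $\Gamma_1=0$.

Suppose $p$ has support of size at most $j$, and some coin has $0<\|d\|_2<\eta^{1/4}$. Two states in the support have different biases. One of these biases is separated from $\bar c$ by at least half the smallest gap between distinct biases, so its state has probability at most $C\eta^{1/4}$. Moving this mass to the other state shrinks the support. By (6),
$$v_\infty(p)\le u(p)+\Gamma_{j-1}+C\eta^{\gamma/4}. \tag{8}$$

Now take any finite sequential persuasion from a belief $\mu$ with support of size at most $j$. Follow it until it stops or is about to use a test with $0<\|d\|_2<\eta^{1/4}$. Let $b$ be the belief at that time. Supports never grow, so by $v\le u$ and (8), the expected utility is at most
$$\mathbb E[u(b)]+\Gamma_{j-1}+C\eta^{\gamma/4}.$$
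Step 2 gives $\mathbb E[\Phi(b)]\le\Phi(\mu)$, and hence $\mathbb E[u(b)]\le u(\mu)+C\eta^{\gamma/4}$. Taking suprema yields $\Gamma_j\le\Gamma_{j-1}+C\eta^{\gamma/4}$. We conclude that
$$v_\infty-v_n\le\Gamma_{|\Omega|}\le Cn^{-\gamma/52}.\qquad∎$$
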